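# Cross-fitted projection tests at and below the phase transition of spiked covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection test estimates a principal direction from one part of a sample and tests the variance of the other part along it. We ask whether such tests can detect a spike that is too weak for its direction to be estimated. The data are Gaussian, the dimension is proportional to the sample size $n$, and there is a fixed number of spikes, none above the phase transition. Let $\Delta$ be the relative distance of the largest spike below the transition. If $\Delta\ge n^{-1/3+\varepsilon}$, every single-split projection test is asymptotically powerless on average over the spike directions. Rotating the split over $K$ folds changes this. We obtain the limiting power for $K\to\infty$ with $K\le n^{1/3-\varepsilon}$. For one spike and $K$ in this range, nontrivial power is attainable exactly when $\Delta=O(n^{-1/4})$, and the best $K$ obeys a fifth-root law when $\Delta\asymp n^{-1/4}$. At the transition, the best power at level $\alpha$ is $\Phi(2/\sqrt3-z_\alpha)$ for every aspect ratio. Pooling several values of $K$ gives a consistent test when $\Delta=o(n^{-1/4})$.

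*Keywords:* Cross-fitting; Phase transition; Power enhancement; Projection; Spiked covariance matrix

*AMS subject classification:* 62H15, 60B20

## 1. Introduction

Tests for a low-rank perturbation of the identity are well understood when they are based on sample eigenvalues. In the spiked model of Johnstone [14], with $p$ variables and $n$ observations, a spike separates from the noise only if it exceeds $\sqrt{p/n}$ [3,19]. Below this threshold the leading sample eigenvector is asymptotically orthogonal to the spike. At relative distance $n^{-1/3+\varepsilon}$ or more below it, the largest eigenvalue has its null limit law [6]. Statistics built from the whole spectrum retain power throughout the subcritical range [9,18].

Guo and Cui [12] proposed a different kind of test. They estimate the leading direction from a fraction of the sample and project the remaining observations on it. Their power formula assumes that the estimated direction is consistent, and they choose the fraction by simulation. This leaves two questions. Can a projection test detect a spike whose direction cannot be estimated? If so, how should the sample be divided?

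It is natural to let every observation be tested once, as in cross-validation. Central limit theorems for cross-validation usually assume a stable learner [2,4,17]. Correlation between folds is allowed for under a locality condition in [11], and for regression in proportional dimension in [21]. The best hold-out size for covariance estimation is studied in [16]. To our knowledge, none of these works gives the power of a cross-fitted test near a spectral transition, where the learner is very unstable.

We determine this power. A single split cannot go beyond distance $n^{-1/3+o(1)}$ below the threshold, whatever direction is used. The average over $K$ folds reaches distance $n^{-1/4}$, although each fold alone is powerless. We find the power-maximizing $K$, and show that pooling several values of $K$ gives consistency in a range where the largest eigenvalue test has no power. These results describe what projection on one estimated direction can achieve. They do not improve on the likelihood ratio envelope of [18].

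Section 2 describes the tests and their performance. Section 3 gives a power enhancement technique, and Section 4 evaluates the limits numerically. The proofs are in the Appendix.

## 2. Cross-fitted projection tests and their performance

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors. Let $V$ be a $p\times r$ matrix with orthonormal columns and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_r)$. We test

$$\mathcal H_{10}:\Sigma=I_p\quad\text{vs.}\quad\mathcal H_{11}:\Sigma=I_p+V\Omega V^\top,\tag{1}$$

or the same hypotheses with $\Sigma$ multiplied by an unknown positive constant. Put

$$a=\sqrt{p/n},\qquad \beta=1+1/a,\qquad \Delta_k=1-\omega_k/a,\qquad \Delta=\min_k\Delta_k .$$

The threshold is $\Delta=0$. All parameters except $r$ may depend on $n$, and $\varepsilon>0$ is fixed.

**(C1)** As $n\to\infty$, $a$ stays in a compact subset of $(0,\infty)$.

**(C2)** $0\le\omega_k\le a$ for $k\in\{1,\dots,r\}$.

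### 2.1. A single split

**Proposition 1.** *Assume (C1), (C2) and $\Delta\ge n^{-1/3+\varepsilon}$. Take any $n_1<n$, any unit vector $\hat v$ computed from $X_1,\dots,X_{n_1}$, and any level $\alpha$ test of (1) that is a function of $\hat v^\top X_{n_1+1},\dots,\hat v^\top X_n$. Its power, averaged over uniformly distributed $V$, is at most $\alpha+O(n^{-\varepsilon})$.*

Thus neither the splitting fraction nor the estimator can help in this range.

### 2.2. Testing procedure

Write $X=(X_1,\dots,X_n)$ and $S=XX^\top/n$. For $I\subset\{1,\dots,n\}$, let $v_I$ be the leading unit eigenvector of $S_{-I}=n^{-1}\sum_{i\notin I}X_iX_i^\top$, and set

$$t_I=\frac1{|I|}\sum_{i\in I}(v_I^\top X_i)^2-1 .$$

This is the projection statistic of [12], with known mean and the ordinary sample eigenvector as direction. Divide the sample into folds $I_1,\dots,I_K$ of size $m=n/K$, and define

$$T_K=\frac1K\sum_{k=1}^Kt_{I_k},\qquad W_K=\frac{T_K+1}{\operatorname{tr}(S)/p}-1 .$$

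The statistic $W_K$ is scale invariant and is used when the scale is unknown.

**(C3)** $K\to\infty$ and $K\le n^{1/3-\varepsilon}$.

If $K$ does not divide $n$, discard fewer than $K$ observations. This changes each $K\Delta_k$ by $O(K^2/n)$ and affects none of the limits. Set

$$s_K^2=\frac{12\beta^2K^4}{n^2},\qquad \sigma_K^2=\frac2n+s_K^2 .$$

**Theorem 1.** *Under (C1), (C3) and $\mathcal H_{10}$, $T_K/\sigma_K\rightsquigarrow\mathcal N(0,1)$ and $W_K/\sigma_K\rightsquigarrow\mathcal N(0,1)$.*

The proposed tests therefore reject when $T_K\ge z_\alpha\sigma_K$, respectively $W_K\ge z_\alpha\sigma_K$, where $z_\alpha$ is the upper $\alpha$ quantile of $\mathcal N(0,1)$. Independent folds would give the variance $2/n$.

### 2.3. Performance of the tests

**Theorem 2.** *Assume (C1)–(C3), and let*

$$\mu_K=\frac{4\beta K^2}{n}\sum_{k=1}^r\frac{1-\Delta_k}{(1+2K\Delta_k)^2}.$$

*Then $(T_K-\mu_K)/\sigma_K\rightsquigarrow\mathcal N(0,1)$, and the same holds for $W_K$. Both tests have power $\Phi(\mu_K/\sigma_K-z_\alpha)+o(1)$, where*

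$$\frac{\mu_K}{\sigma_K}=\frac2{\sqrt3}\Big(1+\frac n{6\beta^2K^4}\Big)^{-1/2}\sum_{k=1}^r\frac{1-\Delta_k}{(1+2K\Delta_k)^2}.\tag{2}$$

Formula (2) shows two opposing effects. With too few folds, the training samples lie far below their own threshold, and the signal is lost in the noise $2/n$. With too many, the dependence between folds grows faster than the signal.

**Corollary 1.** *Assume (C1), (C2), $r=1$, and $\{8n\Delta^4/(3\beta^2)\}^{1/5}\to x\in[0,\infty]$. For every sequence $K$ satisfying (C3), the upper limit of the power is at most*

$$\Phi\Big\{\frac2{\sqrt3}(1+x)^{-5/2}-z_\alpha\Big\}.\tag{3}$$

*(i) If $0<x<\infty$, the power converges to (3) if and only if $K/K^*\to1$, where*

$$K^*=\Big(\frac n{12\beta^2\Delta}\Big)^{1/5}.$$

*(ii) If $x=0$, the power converges to $\Phi(2/\sqrt3-z_\alpha)$ whenever $K/n^{1/4}\to\infty$ and $K\Delta\to0$.*

*(iii) If $x=\infty$, the power converges to $\alpha$.*

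**Remark 1.** An unknown mean is removed by the Helmert transformation, which leaves $n-1$ independent centered vectors. Theorem 1 also calibrates a test for centered spherical data without an atom at zero. Replacing each $\|X_i\|$ by an independent $\chi_p$ variable makes such data exactly Gaussian. The power results are proved for Gaussian data only.

**Remark 2.** Theorem 2 does not cover bounded $K$, values of $K$ of order $n^{1/3}$ or larger, or spikes above the threshold. Optimality in Corollary 1 is within (C3).

## 3. Power enhancement technique

For one spike, no $K$ satisfying (C3) gives a consistent test at the threshold. However, widely separated values of $K$ respond to different scales at the edge of the spectrum, so their evidence accumulates.

Let $\bar K$ satisfy $\bar K/n^{1/4}\to\infty$ and $\bar K\le n^{1/3-\varepsilon}$. Let $\mathcal K$ be the set of powers of two in $[n^{1/4},\bar K]$, and discard fewer than $\bar K$ observations so that they all divide $n$. Define

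$$A_n=\frac1{|\mathcal K|}\sum_{K\in\mathcal K}\frac{T_K}{\sigma_K},\qquad J_0=\sqrt n\,\mathbf 1(A_n>1/2).$$

**Theorem 3.** *Assume (C1). Under $\mathcal H_{10}$, $\Pr(J_0=0)\to1$. Under (C2) with $\Delta=O(1/\bar K)$, $\Pr(J_0=\sqrt n)\to1$. The same holds with $W_K$ in place of $T_K$.*

Thus $J_0$ is a power enhancement component in the sense of [10]. Adding it to $T_K/\sigma_K$ preserves the null limit and raises the power to one. Any given sequence $\Delta=o(n^{-1/4})$ is covered by a suitable $\bar K$. For example, $\bar K=n^{0.3}$ gives consistency at $\Delta=n^{-0.3}$, where Proposition 1 rules out every single split.

## 4. Numerical illustration

The table evaluates (3) at $\alpha=0.05$. Its last row is the limiting size, at the optimal $K$, of the test that uses the variance $2/n$ instead of $\sigma_K^2$. This size is $1-\Phi\{z_\alpha(1+1/x)^{-1/2}\}$. The entries are limits, not simulation results.

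| $x$ | 0 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| Best power | 0.31 | 0.16 | 0.11 | 0.07 |
| Size without the correction | 0.50 | 0.23 | 0.17 | 0.12 |

The correction is essential. By (2), power at or below the threshold appears only when $s_K^2$ is at least comparable to $2/n$.

## Appendix. Proofs

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\delta\zeta$ w.h.p. for every $\delta>0$. For variables with polynomially bounded moments and deterministic $\zeta\ge n^{-C}$, this is equivalent to $\|\xi\|_q=O(n^\delta\zeta)$ for all $q,\delta$. It is then preserved by conditional expectation. Positive constants $c,C$ may change from line to line, and $\mathrm P_0$ denotes the null law.

Write $G=X^\top X/n=O^\top\Lambda O$, with $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_n)$. For $\lambda_j>0$, let $u_j$ be the corresponding unit eigenvector of $S$. Under every $\Sigma$, the matrix $O$ can be taken Haar distributed and independent of $S$. Since $t_I$ is a function of $G$,

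$$U=\mathrm E(t_{I_1}\mid\Lambda)$$

is the same function of $\Lambda$ under every $\Sigma$. We show that $U$ carries the signal and that $T_K-U$ is asymptotically independent noise.

Let $\lambda_\pm=(1\pm a)^2$, and define $w=w(z)$ by $z=1+a^2+a(w+1/w)$ with $|w|<1$. For $|\mathrm{Re}\,z-\lambda_+|\le a$ and $|\mathrm{Im}\,z|\le1$ we have $|1-w|\asymp|z-\lambda_+|^{1/2}$. We use the following null results from [5, Theorems 2.4, 2.5, 2.10 and Remarks 2.6, 2.7, 2.11].

*Local law.* For deterministic unit vectors $x,y$, simultaneously for $z$ in this region,

$$z\,x^\top(z-G)^{-1}y=(1+aw)x^\top y+O_\prec(\Psi),\qquad z\,x^\top(z-S)^{-1}y=(1+w/a)x^\top y+O_\prec(\Psi).\tag{A.1}$$

If $\eta=\mathrm{Im}\,z\ge n^{-2/3}$, one may take $\Psi=|z-\lambda_+|^{1/4}(n\eta)^{-1/2}+(n\eta)^{-1}$. If $\mathrm{Re}\,z\ge\lambda_++n^{-2/3+c}$, one may take $\Psi=n^{-1/2}|z-\lambda_+|^{-1/4}$.

*Rigidity.* Let $\rho(x)=\{(\lambda_+-x)(x-\lambda_-)\}^{1/2}/(2\pi x)$ and $\int_{\gamma_j}^{\lambda_+}\rho=j/n$, so that $\lambda_+-\gamma_j\asymp(j/n)^{2/3}$. Then

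$$\lambda_j-\gamma_j\prec n^{-2/3}j^{-1/3},\qquad j\le j_0=\lfloor(n\wedge p)/2\rfloor.\tag{A.2}$$

The first lemma carries such estimates to the alternative. It uses a conditioned second moment, as in [20].

**Lemma 1.** *Assume (C1), (C2). If an event is invariant under $X\mapsto QX$ for all orthogonal $Q$ and holds w.h.p. under $\mathrm P_0$, then it holds w.h.p. under $\Sigma$.*

**Proof.** By invariance we may take $V$ uniform. Write $X=X_0+V\Omega^{1/2}Z^\top$, with $X_0$ and the $n\times r$ matrix $Z$ independent and standard Gaussian. Let $\delta=M\sqrt{\ln n/n}$ and $\mathcal E=\{\|Z\|^2\le n(1+\delta)\}$, so that $\Pr(\mathcal E^c)\le n^{-cM^2}$. Let $f$ be the density of the measure $\Pr(X\in\cdot\,,\mathcal E)$ with respect to $\mathrm P_0$.

Take an independent copy $(V',Z')$ and put $H=V^\top V'$. Integrating out $Z'$ gives

$$\mathrm E_0f^2\le\mathrm E\big[\mathbf 1_{\mathcal E}\exp\{\operatorname{tr}(Z\Omega^{1/2}H\Omega^{1/2}Z'^\top)\}\big]\le\mathrm E\exp\{p(1+\delta)\|H\|_F^2/2\}.$$

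The density of $H$ on $\{\|H\|<1\}$ is at most $Cp^{r^2/2}\det(I-HH^\top)^{(p-2r-1)/2}$. Since $\ln(1-s^2)\le-s^2-s^4/2$, each singular value $s$ contributes to the exponent at most

$$(p\delta+2r+1)s^2/2-(p-2r-1)s^4/4\le C(1+M^2\ln n).$$

Thus $\mathrm E_0f^2\le n^{C(1+M^2)}$. For an invariant event $\mathcal B$ we have $\Pr(\mathcal B)\le n^{-cM^2}+\{\mathrm E_0f^2\,\mathrm P_0(\mathcal B)\}^{1/2}$, and $M$ is arbitrary. □

Write $S=\Sigma^{1/2}S_0\Sigma^{1/2}$ with $S_0$ a null sample covariance matrix. Put $D=\Omega(I+\Omega)^{-1}$ and $Y=zV^\top(z-S_0)^{-1}V$. Woodbury's identity and (A.1) give

$$zV^\top(z-S)^{-1}V=(I+\Omega)^{-1/2}(Y^{-1}-D)^{-1}(I+\Omega)^{-1/2},\qquad Y^{-1}-D=\mathrm{diag}\Big\{\frac{a-\omega_kw}{(a+w)(1+\omega_k)}\Big\}+O_\prec(\Psi).\tag{A.3}$$

The next bound is contained in [6]. We include its short proof.

**Lemma 2.** *Under (C1), (C2) and $\Delta\ge n^{-1/3+c}$, we have $\|V^\top u_1\|^2\prec1/(n\Delta^2)$.*

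**Proof.** Take $z=\lambda_1+i\eta$ with $\eta=n^{-2/3}$. By (A.2) and Lemma 1, $z-\lambda_+\prec n^{-2/3}$. Hence $\|\mathrm{Im}\,Y^{-1}\|\prec n^{-1/3}$ and $\|(Y^{-1}-D)^{-1}\|\prec1/\Delta$. The imaginary part of $zV^\top(z-S)^{-1}V$ therefore has norm $O_\prec(n^{-1/3}\Delta^{-2})$. By the spectral theorem this norm is at least $\lambda_1\|V^\top u_1\|^2/\eta$. □

**Proof of Proposition 1.** Let $n_2=n-n_1$ and $q=\hat v^\top V\Omega V^\top\hat v$. Given $V$ and the training data, the projections are independent $\mathcal N(0,1+q)$. By Pinsker's inequality the averaged power is at most $\alpha+\sqrt{n_2}\,\mathrm Eq$.

To bound $\mathrm Eq$, allow $\hat v$ to use the first $N=\max(n_1,\lceil n/2\rceil)$ observations. Let $S_N$ be their sample covariance matrix and $u$ its leading eigenvector. The posterior mean of $VDV^\top$ is a positive multiple of the gradient of

$$S_N\mapsto\ln\int\exp\{N\operatorname{tr}(S_NVDV^\top)/2\}\,dV .$$

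This function is convex and orthogonally invariant. Its gradient thus has the eigenvectors of $S_N$, with eigenvalues in the same order. As $\Omega\preceq(1+a)D$, we get $\mathrm Eq\le C\,\mathrm E\|V^\top u\|^2$.

Now $\sqrt{p/N}-\max_k\omega_k\ge c(\Delta+n_2/n)$. Lemma 2 gives, for every $\delta>0$,

$$\sqrt{n_2}\,\mathrm Eq\le Cn^\delta\frac{\sqrt{n_2}}{n(\Delta+n_2/n)^2}\le Cn^\delta(n\Delta^3)^{-1/2}.$$

Take $\delta=\varepsilon/2$. □

We next locate $v_I$ in the eigenbasis of the full sample. For $|I|=m=\kappa n$, put

$$b=\sqrt{1-\kappa},\qquad d_+=(a+b)^2,\qquad z_*=1+a^2+a(b+1/b),\qquad\varphi(x)=\frac{\kappa x}{nb^2(z_*-x)^2}.$$

Then $w(z_*)=b$ and $z_*-\lambda_+=a(1-b)^2/b\asymp\kappa^2$. Functions with a pole at $z_*$ are modified to the right of $(\lambda_++z_*)/2$ so as to be smooth and compactly supported, with polynomially bounded derivatives. W.h.p. no eigenvalue lies there.

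Let $d_I$ be the largest eigenvalue of $S_{-I}$, so that $d_I-d_+\prec n^{-2/3}$. Let $c_j=\mathrm E\{(v_I^\top u_j)^2\mid\Lambda\}$. Overlap formulas of the following type are known for bulk eigenvectors [1,8]. We need one for the leading eigenvector, with $\kappa\to0$.

**Lemma 3.** *Under $\mathrm P_0$, let $n^{-1/3+e}\le\kappa\le1/2$ for a fixed $e>0$.*

*(i) If $u$ is any unit eigenvector of $S_{-I}$, chosen as a function of $S_{-I}$, then $(u^\top u_1)^2\prec1/(n\kappa^3)$.*

*(ii) $\mathrm E(v_Iv_I^\top\mid S)=\sum_jc_ju_ju_j^\top$. The $c_j$ are nonincreasing, $c_j\le1/j$, $c_1\prec1/(n\kappa^3)$ and $\sum_jc_j/\lambda_j\prec1$.*

*(iii) If $\kappa\le n^{-1/6}$, then $\sum_j\{c_j-\varphi(\lambda_j)\}^2\prec n^{-c}/(n\kappa^3)$.*

**Proof.** *Step 1: a resolvent estimate.* Let $d$ be the eigenvalue of $u$. Put $Z=(X_i)_{i\in I}/\sqrt n$, $\xi=Z^\top u$, $Z'=(I_p-uu^\top)Z$ and

$$B=\{I_m-Z'^\top(z-S_{-I})^{-1}Z'\}^{-1}.$$

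Then $\xi\sim\mathcal N(0,I_m/n)$ is independent of $B$, and $\|B\|\le|z|/\eta$. Woodbury's identity gives

$$F(z):=u^\top(z-S)^{-1}u=\frac1{z-d-\xi^\top B\xi},\qquad\tilde B:=z\{(z-G)^{-1}\}_{II}=B+F\,B\xi\xi^\top B .$$

Let $e_1=e/10$ and $\mathcal D=\{z:|\mathrm{Re}\,z-\lambda_+|\le a\wedge\kappa^2n^{e_1},\ n^{-2/3}\le\eta\le1\}$. Put $A=\sqrt m+m\Psi$. On $\mathcal D$ one has $\Psi\le C(n^{-1/3}+n^{e_1/4}\kappa^{1/2}n^{-1/6})$, and hence $A/n\le C\kappa^2n^{-e/4}$.

Fix a small $\delta>0$. By (A.1), Gaussian concentration and a net argument, the following hold w.h.p. on all of $\mathcal D$:

$$\|\tilde B\|_F+|\operatorname{tr}\tilde B-m(1+aw)|\le n^\delta A,\qquad|\xi^\top B\xi-\operatorname{tr}(B)/n|\le n^{\delta-1}\|B\|_F,\qquad\|B\xi\|^2\le n^{\delta-1}\|B\|_F^2 .$$

Writing $d=a^2+b^2+ab(\zeta+1/\zeta)$, we have

$$H_d(z):=z-d-\kappa(1+aw)=(a/w)(1-b\zeta w)(1-bw/\zeta).$$

If $d\le d_+$, then either $|\zeta|=1$ or $\zeta<0$. Since $\mathrm{Re}\,w\ge0$ on $\mathcal D$, both cases give $|H_d|\ge a(1-b)^2$. As $d\le d_++O_\prec(n^{-2/3})$, w.h.p. $|H_d|\ge c_0\kappa^2$ for a constant $c_0\in(0,1)$.

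Suppose that $\|B\|_F\le4n^\delta A$ and $|F|\le4/(c_0\kappa^2)$ at some $z\in\mathcal D$. Then the rank-one matrix $\tilde B-B$ has norm at most $C\kappa^{-2}n^{3\delta}A^2/n\le A$. It follows that $\|B\|_F\le2n^\delta A$ and $|1/F-H_d|\le Cn^{2\delta}A/n=o(\kappa^2)$. In particular $|F|\le2/(c_0\kappa^2)$. The supposition holds at $\eta=1$, so by continuity it holds throughout $\mathcal D$. Thus, on $\mathcal D$,

$$1/F=H_d+O_\prec(A/n),\qquad F\prec\kappa^{-2}.\tag{A.4}$$

*Step 2: proof of (i).* At $z=\lambda_1+in^{-2/3}$, both $A/n$ and $\mathrm{Im}\,H_d$ are $O_\prec(\kappa n^{-1/3})$. Hence

$$(u^\top u_1)^2\le\eta|F|^2|\mathrm{Im}(1/F)|\prec1/(n\kappa^3).$$

*Step 3: proof of (ii).* Changing the signs of the rows $o_j^\top$ of $O$ shows that $\mathrm E(v_Iv_I^\top\mid S)$ is diagonal in the basis $(u_j)$, with entries depending only on $\Lambda$. We have $d_I=\max_y\sum_j\lambda_j(o_j^\top y)^2$ over unit vectors $y$ vanishing on $I$. At the maximizer, $(v_I^\top u_j)^2=\lambda_j(o_j^\top y)^2/d_I$.

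Therefore $\mathrm E(\ln d_I\mid\Lambda)$ is a convex symmetric function of $(\ln\lambda_j)_{j\le n\wedge p}$ with gradient $(c_j)$. This makes $c_j$ nonincreasing. The remaining claims follow from $\sum c_j=1$, from (i), and from $\sum c_j/\lambda_j\le\mathrm E(1/d_I\mid\Lambda)$.

*Step 4: proof of (iii).* Take $u=v_I$, so that $F$ is the Stieltjes transform of $\nu=\sum_j(v_I^\top u_j)^2\delta_{\lambda_j}$. The function $F_0=1/H_{d_+}=w/\{a(1-bw)^2\}$ is bounded, analytic off $[\lambda_-,\lambda_+]$, and asymptotic to $1/z$. Its boundary values show that it is the Stieltjes transform of the probability measure $\nu_0$ with density $n\varphi\rho$. This density is at most $C\kappa(z_*-x)^{-3/2}\le C\kappa^{-2}$.

On the segment $\eta=\kappa^2n^{-e_1}$, $|\mathrm{Re}\,z-\lambda_+|\le\kappa^2n^{e_1}$, (A.4) gives $\int|F-F_0|\prec n^{e_1-e/4}$. Convolve $\nu$ and $\nu_0$ with the Cauchy kernel of width $\eta$. The second convolution has mass $1-O(n^{-e_1/2})$ on the segment, so the two are $O_\prec(n^{-e_1/2})$ apart in total variation. The kernel exceeds $\kappa^2n^{-e_1/2}$ in absolute value with probability $O(n^{-e_1/2})$. The bound on the density of $\nu_0$ now gives

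$$\sup_x|\nu[x,\infty)-\nu_0[x,\infty)|\prec n^{-e_1/2}.$$

By (A.2), the eigenvalue counting function is within $O_\prec(1)$ of $n\int_x^\infty\rho$ in a fixed neighborhood of $\lambda_+$. There $\varphi$ is increasing and, up to $\lambda_1$, of size $O_\prec\{1/(n\kappa^3)\}$. The rest of the spectrum contributes $O(\kappa)$ both to $\sum\varphi(\lambda_j)$ and to $\nu_0$. Hence $\sum_{j\le k}\varphi(\lambda_j)=\nu_0[\lambda_k,\infty)+O_\prec(n^{-c})$, uniformly in $k$.

Conditioning on $\Lambda$, we find that all partial sums of $c_j-\varphi(\lambda_j)$ are $O_\prec(n^{-c})$. Both sequences are nonnegative and nonincreasing w.h.p. Abel summation therefore bounds $\sum\{c_j-\varphi(\lambda_j)\}^2$ by $c_1+\varphi(\lambda_1)$ times the largest absolute partial sum. □

From now on $\kappa=1/K$ and $\ell_j=z_*-\lambda_j$. By (A.2), for $k\ge2$,

$$\sum_j\ell_j^{-k}\prec n\kappa^{3-2k}.\tag{A.5}$$

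Define

$$\theta=\frac{\lambda_+-d_+}{b^2}=(1+a)\kappa\{1+O(\kappa)\},\qquad h(x)=\frac\theta{n^2(z_*-x)^2},\qquad L=\langle h(S)X,X\rangle-\mathrm{div}\{h(S)X\},$$

where the divergence is taken in the entries of $X$. Let $f$ be a smooth function of $X$, of polynomial growth together with its gradient, that depends only on $\Lambda$. Write $f_j=\partial f/\partial\lambda_j$. Then

$$\|\nabla f\|^2=\frac4n\sum_j\lambda_jf_j^2,\qquad\langle h(S)X,\nabla f\rangle=2\sum_j\lambda_jh(\lambda_j)f_j .$$

Gaussian integration by parts under $\Sigma$ gives

$$\mathrm E(Lf)=\mathrm E\langle h(S)X,\nabla f\rangle+\mathrm E(\mathcal Mf),\qquad\mathcal M=n\operatorname{tr}\{DV^\top Sh(S)V\}.\tag{A.6}$$

We use this identity in Stein's method, as is done for linear statistics in [15].

**Lemma 4.** *Assume (C1)–(C3) and $K\ge n^{1/5}$. W.h.p., $|\partial L/\partial\lambda_j|\le C/(n\ell_j^2)$ for all $j$, and $\sum_j\lambda_j\ell_j^{-2}\le CnK$. Moreover,*

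$$\langle h(S)X,\nabla L\rangle=s_K^2\{1+O_\prec(n^{-c})\},\qquad\mathcal M=\mu_K+O_\prec(n^{-c}s_K).$$

**Proof.** By Lemma 1, all claims but the last need only be proved under $\mathrm P_0$. Let $g=n^{-1}\operatorname{tr}(z-G)^{-1}$. Direct differentiation shows that w.h.p. $L=-\theta n^{-2}Q'(z_*)$, where

$$Q(z)=\langle(z-S)^{-1}X,X\rangle-\mathrm{div}\{(z-S)^{-1}X\}=n^2\{(zg-1)(1-g)-a^2g\}-\sum_j\frac{\lambda_j}{(z-\lambda_j)^2}.$$

On the circle $|z-z_*|=(z_*-\lambda_+)/2$ we may take $\Psi\asymp\kappa(K^3/n)^{1/2}\le\kappa n^{-c}$. With $\chi=a(1/w-w)$, (A.1) gives there

$$\frac{\partial Q}{\partial\lambda_j}=\frac{n(z+1-a^2-2zg)}{(z-\lambda_j)^2}-\frac{z+\lambda_j}{(z-\lambda_j)^3}=\frac{n\{\chi(z)+O_\prec(\kappa n^{-c})\}}{(z-\lambda_j)^2}.$$

Since $\chi(z_*)=a\kappa/b$ and $\chi'(z_*)=(1+b^2)/\kappa$, Cauchy's formula yields

$$\frac{\partial L}{\partial\lambda_j}=\frac\theta n\Big(\frac{2a\kappa}{b\ell_j^3}-\frac{1+b^2}{\kappa\ell_j^2}\Big)+O_\prec\Big(\frac{n^{-c}}{n\ell_j^2}\Big).$$

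This proves the first bound.

On the same circle, $n^{-1}\sum_j\lambda_j/(z-\lambda_j)=aw+O_\prec(\kappa n^{-c})$ and $aw=a-\{a(z-\lambda_+)\}^{1/2}+O(\kappa^2)$. Also $z_*-\lambda_+=a\kappa^2\{1+O(\kappa)\}/4$. Differentiate by Cauchy's formula. Up to factors $1+O_\prec(n^{-c})$, the averages $n^{-1}\sum_j\lambda_j\ell_j^{-k}$ for $k=2,4,5$ equal $\kappa^{-1}$, $2a^{-2}\kappa^{-5}$ and $5a^{-3}\kappa^{-7}$. This gives the second bound and

$$\langle h(S)X,\nabla L\rangle=\frac{2\theta^2}{n^2}\cdot\frac{10-4}{a^2\kappa^6}\{1+O_\prec(n^{-c})\}=s_K^2\{1+O_\prec(n^{-c})\}.$$

Finally, work under $\Sigma$. On the circle, $|a-\omega_kw|\ge a(1-|w|)\ge c\kappa$. So (A.3) gives

$$zV^\top(z-S)^{-1}V=\mathrm{diag}\{(a+w)/(a-\omega_kw)\}+O_\prec(n^{-c}/\kappa).$$

W.h.p. the left side is analytic inside the circle, and its derivative is $-V^\top S(z-S)^{-2}V$. Using $w'(z_*)=-b^2/(a\kappa)$, we obtain

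$$\mathcal M=\frac{\theta b^2}{n\kappa}\sum_k\frac{\omega_k}{(a-\omega_kb)^2}+O_\prec(n^{-c}K^2/n).$$

Here $a-\omega_kb=a(\Delta_k+\kappa/2)\{1+O(\kappa)\}$ and $\mu_K\le Cs_K$. The last claim follows. □

**Lemma 5.** *Under (C1)–(C3), $U\prec K^2/n$. If also $K\ge n^{1/5}$, then $U-L\prec n^{-c}K^2/n$.*

**Proof.** By Lemma 1 we may work under $\mathrm P_0$. Let $I=I_1$ and take $J\subset I$ with $|J|=\lfloor m/2\rfloor$. Let $\tilde S$ be the sample covariance matrix of $(X_i)_{i\notin J}$, and put

$$M=\mathrm E(v_Iv_I^\top\mid\tilde S),\qquad E=|J|^{-1}\sum_{i\in J}X_iX_i^\top-I_p .$$

By exchangeability within $I$, $U=\mathrm E(v_I^\top Ev_I\mid\Lambda)$. Since $\Lambda$ is a function of $(\tilde S,E)$, and $E$ is independent of $(\tilde S,v_I)$, we get $U=\mathrm E\{\operatorname{tr}(ME)\mid\Lambda\}$.

For any symmetric $H$ independent of $E$, $\operatorname{tr}(HE)\prec\|H\|_F/\sqrt m$. Apply Lemma 3 to the sample $(X_i)_{i\notin J}$ with hold-out set $I\setminus J$, and let $\tilde\varphi$ be the resulting profile. Part (ii) gives $\|M\|_F^2\prec K^3/n$, which proves the first claim.

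Now let $K\ge n^{1/5}$. Put $N=\operatorname{tr}\{\tilde\varphi(\tilde S)E\}$ and $\bar N=\mathrm E(N\mid\Lambda)$. Part (iii) gives

$$U-\bar N\prec n^{-c}K^2/n.\tag{A.7}$$

*Gradients.* The gradient of $N$ in the columns $J$ has norm $O_\prec\{\|\tilde\varphi(\tilde S)\|_F/\sqrt m\}=O_\prec(K^2/n)$. In the other columns its norm is $O_\prec(n^{-1/2})$ times the Frobenius norm of the derivative of $\tilde\varphi$ at $\tilde S$ in the direction $E$.

In the eigenbasis of $\tilde S$, that derivative has entries $\tilde\varphi^{[1]}_{jk}E_{jk}$, where $\tilde\varphi^{[1]}_{jk}$ is a divided difference and $E_{jk}\prec m^{-1/2}$. With $\tilde\ell_j$ the analogue of $\ell_j$,

$$|\tilde\varphi^{[1]}_{jk}|\le C(\kappa/n)(\tilde\ell_j^{-2}\tilde\ell_k^{-1}+\tilde\ell_j^{-1}\tilde\ell_k^{-2}).$$

By (A.5) these have sum of squares $O_\prec(K^4)$. Hence $\|\nabla N\|\prec K^{5/2}/n$. The function $\bar N$ is an average of $N$ over rotations of $X$, so it is smooth and obeys the same bound. Lemma 4 and (A.5) give this bound for $L$ too. Thus $R=\bar N-L$ satisfies

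$$\|\nabla R\|\prec K^{5/2}/n.\tag{A.8}$$

*Duality.* Let $f$ be as in (A.6). Integrate by parts in the variables $v_I^\top X_i$, $i\in I$, and use $(S-S_{-I})v_I=(S-d_I)v_I$. This gives

$$\mathrm E(Uf)=\mathrm E(t_If)=\mathrm E\sum_jf_jp_j,\qquad p_j=\frac2m\mathrm E\{(\lambda_j-d_I)(v_I^\top u_j)^2\mid\Lambda\}.$$

Since $2\lambda_jh(\lambda_j)=(2/m)(\lambda_+-d_+)\varphi(\lambda_j)$, (A.6) with $\mathcal M=0$ gives $\mathrm E\{(U-L)f\}=\mathrm E\sum_jf_je_j$. Here $e_j=p_j-2\lambda_jh(\lambda_j)$, that is,

$$\frac m2e_j=(\lambda_+-d_+)\{c_j-\varphi(\lambda_j)\}+(\lambda_j-\lambda_+)c_j+\mathrm E\{(d_+-d_I)(v_I^\top u_j)^2\mid\Lambda\}.$$

For $j\le j_0$, w.h.p. $\lambda_j\ge c$. Over these $j$, the three terms have sums of squares $O_\prec(n^{-c}K/n)$, $O_\prec(1/n)$ and $O_\prec(n^{-4/3})$. The first bound is Lemma 3(iii). The second uses $c_j\le1/j$ and $\lambda_j-\lambda_+\prec(j/n)^{2/3}$. The third uses $d_I-d_+\prec n^{-2/3}$.

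For $j>j_0$, use $|p_j|\le2\lambda_1c_j/m$, $c_j\le C/n$, $\sum c_j/\lambda_j\prec1$ and $h(\lambda_j)\prec\kappa/n^2$. These give $\sum_{j>j_0}e_j^2/\lambda_j\prec K^2/n^3$. Altogether,

$$\Big(n\sum_je_j^2/\lambda_j\Big)^{1/2}\prec n^{-c}K^{3/2}/n.\tag{A.9}$$

Take $f=R^{2q-1}$ for an integer $q\ge1$. By (A.7)–(A.9) and the Cauchy–Schwarz and Hölder inequalities,

$$\|R\|_{2q}^{2q}=\mathrm E\{(\bar N-U)f\}+\mathrm E\{(U-L)f\}\le C_qn^{-c}\Big\{\frac{K^2}n\|R\|_{2q}^{2q-1}+\frac{K^4}{n^2}\|R\|_{2q}^{2q-2}\Big\},$$

with $c$ independent of $q$. Hence $R\prec n^{-c/2}K^2/n$, and (A.7) completes the proof. □

The next inequality reflects the spectral theory of Grassmann manifolds [13]. We give a direct proof.

**Lemma 6.** *Let $O$ be Haar distributed, and let $A,B\subset\{1,\dots,n\}$ be disjoint. If $f\in L^2$ has mean zero and depends only on the span of the columns $O_A$, then*

$$\|\mathrm E(f\mid O_B)\|_2^2\le\frac{|A||B|}{(n-|A|)(n-|B|)}\|f\|_2^2 .$$

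**Proof.** The function $g=\mathrm E(f\mid O_B)$ depends only on the span of $O_B$. Let $\partial_{ij}$ be the derivative along rotations of columns $i$ and $j$. The Laplacian $\sum_{i<j}\partial_{ij}^2$ commutes with translations, so it preserves both classes of functions. It therefore suffices to bound $\langle f,g\rangle$ for eigenfunctions in these classes with a common eigenvalue $-\tau<0$. The eigenvalue zero contributes only constants.

We have $\partial_{ij}f=0$ unless exactly one of $i,j$ lies in $A$. For those pairs, permutation symmetry gives $\|\partial_{ij}f\|_2^2=\tau\|f\|_2^2/\{|A|(n-|A|)\}$. The same holds for $g$ and $B$. Now apply the Cauchy–Schwarz inequality to

$$\tau\langle f,g\rangle=\sum_{i\in A,\,j\in B}\langle\partial_{ij}f,\partial_{ij}g\rangle.\qquad\square$$

**Lemma 7.** *Under (C1)–(C3), $\|T_K-U\|_2\le Cn^{-1/2}$. Moreover, $\mathrm E[\exp\{is\sqrt n(T_K-U)\}\mid\Lambda]\to e^{-s^2}$ in $L^1$, uniformly for bounded $s$.*

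**Proof.** For $|I|=m$, put $\tau_I=\sqrt m\,t_I$. Given the training data, $t_I+1$ is distributed as $(1+q_I)\chi^2_m/m$, where $q_I=v_I^\top V\Omega V^\top v_I$. The training sample lies at relative distance at least $\kappa/2$ below its own threshold, so Lemma 2 gives $q_I\prec K^2/n$. Thus $\sqrt m\,q_I\prec n^{-c}$, and all moments of $\tau_I$ are bounded. By Lemma 5, also $\sqrt m\,U\prec n^{-c}$.

Let $f_k=\tau_{I_k}-\sqrt m\,U$, so that $\sqrt n(T_K-U)=K^{-1/2}\sum_kf_k$. Given $\Lambda$, $f_k$ is centered and depends only on the span of $O_{I_k}$. Lemma 6 gives

$$|\mathrm E(f_kf_l)|\le C/K,\qquad k\ne l,\tag{A.10}$$

which proves the first claim.

*Step 1.* Let $F\supset I$ have size $2m$, and let $\mathcal G_F$ be generated by $\Lambda$ and the span of $O_F$. We show that

$$\mathrm E(\tau_I\mid\mathcal G_F)\to0,\qquad\mathrm E(\tau_I^2\mid\mathcal G_F)\to2\qquad\text{in }L^2.\tag{A.11}$$

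The reason is the noise sensitivity of the leading eigenvector, a phenomenon studied in [7].

Fix an integer $N\ge2$. Choose disjoint sets $C_0,C_1,\dots,C_N\subset F$ with $|C_l|=\lfloor m/N\rfloor$ for $l\ge1$ and $|C_0|=m-\lfloor m/N\rfloor$. Write $\tau_{(l)}$ and $v_{(l)}$ for the statistic and direction with hold-out set $C_0\cup C_l$. By symmetry,

$$\mathrm E(\tau_I^k\mid\mathcal G_F)=\mathrm E\Big(N^{-1}\sum_l\tau_{(l)}^k\,\Big|\,\mathcal G_F\Big).$$

Under $\mathrm P_0$, condition on the observations outside $C_0\cup C_1\cup C_2$, and let $(x_j)$ be an eigenbasis of their sample covariance matrix. Then $v_{(1)}$ and $v_{(2)}$, taken with random signs, are independent and have sign-symmetric coordinates in this basis. Hoeffding's inequality and Lemma 3(i) give

$$v_{(1)}^\top v_{(2)}\prec\max_j|v_{(1)}^\top x_j|\prec(K^3/n)^{1/2}.$$

By Lemma 1, the resulting bound on $v_{(1)}^\top v_{(2)}$ also holds under $\Sigma$.

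Let $\tau'_{(l)}=m^{-1/2}\sum_{i\in C_0}\{(v_{(l)}^\top X_i)^2-1\}$. Then $\|\tau_{(l)}-\tau'_{(l)}\|_4\le CN^{-1/2}+o(1)$. Given the directions, the pairs $(v_{(1)}^\top X_i,v_{(2)}^\top X_i)$, $i\in C_0$, are independent and Gaussian. Their variances are $1+O_\prec(K^2/n)$ and their covariance is $O_\prec(n^{-c})$.

So $(\tau'_{(1)},\tau'_{(2)})$ converges, with all moments, to two independent $\mathcal N(0,2-2/N)$ variables. It follows that $N^{-1}\sum_l\tau_{(l)}$ and $N^{-1}\sum_l\tau_{(l)}^2-2$ have $L^2$ norms at most $CN^{-1/2}+o(1)$. Letting $N\to\infty$ proves (A.11).

*Step 2.* Let $\mathcal F_k$ be generated by $\Lambda$ and the columns of $O$ in $I_1\cup\dots\cup I_k$. Fix $\delta\in(0,1)$ and let $k\le K'=\lfloor(1-\delta)K\rfloor$. Take $F=I_k\cup I_K$. Rotating the columns in $F$ leaves $\mathcal F_{k-1}$ unchanged, so

$$\mathrm E(f_k^j\mid\mathcal F_{k-1})=\mathrm E\{\mathrm E(f_k^j\mid\mathcal G_F)\mid\mathcal F_{k-1}\}.$$

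Lemma 6 with $A=F$, together with (A.11), gives uniformly in $k$

$$\|\mathrm E(f_k\mid\mathcal F_{k-1})\|_2^2\le\frac2{\delta(K-2)}\|\mathrm E(f_k\mid\mathcal G_F)\|_2^2=o(1/K),\qquad\|\mathrm E(f_k^2\mid\mathcal F_{k-1})-2\|_1\to0 .$$

Put $\mathcal Z_k=\exp(isK^{-1/2}\sum_{l\le k}f_l+s^2k/K)$. A Taylor expansion gives $\|\mathrm E(\mathcal Z_k-\mathcal Z_{k-1}\mid\mathcal F_{k-1})\|_1=o(1/K)$. Summing over $k$, we get $\mathrm E(\mathcal Z_{K'}\mid\Lambda)\to1$ in $L^1$. By (A.10), $K^{-1/2}\sum_{k>K'}f_k$ has second moment at most $C(\delta+1/K)$. Let $\delta\to0$. □

**Proof of Theorems 1 and 2.** Theorem 1 is the case $\Omega=0$ of Theorem 2. By passing to subsequences, we may assume that $s_K/\sigma_K$ converges, and that either $K<n^{1/5}$ throughout or $K\ge n^{1/5}$ throughout.

In the first case, $U$, $\mu_K$ and $s_K$ are all $o_P(n^{-1/2})$ by Lemma 5, and Lemma 7 gives the result.

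In the second case, put $\tilde L=(L-\mu_K)/s_K$. For smooth $\psi$ with $\psi$ and $\psi'$ bounded, (A.6) and Lemma 4 give

$$\big|\mathrm E\{\tilde L\psi(\tilde L)\}-\mathrm E\psi'(\tilde L)\big|\le o(1)\,(\|\psi\|_\infty+\|\psi'\|_\infty).$$

Stein's method yields $\tilde L\rightsquigarrow\mathcal N(0,1)$. By Lemma 5, $(U-\mu_K)/s_K\rightsquigarrow\mathcal N(0,1)$. Since $U$ is a function of $\Lambda$, Lemma 7 shows that the characteristic function of $(T_K-\mu_K)/\sigma_K$ at $s$ is

$$\exp\{-s^2(s_K^2+2/n)/(2\sigma_K^2)\}+o(1)=e^{-s^2/2}+o(1).$$

Finally, $\operatorname{tr}(S)/p=1+O_P(1/n)$, so $W_K-T_K=O_P(1/n)$. □

**Proof of Corollary 1.** If $\Delta=0$, the claims are immediate from (2). Otherwise put $x_n=2\Delta K^*$, so that $x_n\to x$, and put $y=K/K^*$. Then $2K\Delta=x_ny$ and $n/(6\beta^2K^4)=x_ny^{-4}$. Hence (2) equals

$$\frac2{\sqrt3}(1-\Delta)\{(1+x_ny)^4(1+x_ny^{-4})\}^{-1/2}.$$

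By Hölder's inequality, the expression in braces is at least $(1+x_n)^5$, with equality only at $y=1$. For fixed $x_n>0$ it diverges as $y\to0$ or $y\to\infty$. This gives (3), (i) and (iii). Part (ii) is read off from (2). □

**Proof of Theorem 3.** Let $J=|\mathcal K|$, so that $J\to\infty$ and $J=O(\ln n)$. The preceding estimates are uniform over $K\in\mathcal K$. Attach a subscript $K$ to $h$, $L$ and $\mathcal M$, and put

$$L_*=\sum_KL_K/\sigma_K,\qquad\mu_*=\sum_K\mu_K/\sigma_K .$$

Lemmas 5 and 7 give

$$\|JA_n-L_*\|_2\le C\sum_{K\in\mathcal K}(\sqrt n/K^2+n^{-c})\le C .$$

Let $K\le K'$. The poles of $h_K$ and $h_{K'}$ are w.h.p. at distance at least $cK^{-2}$ and $cK'^{-2}$ from the spectrum. The first two bounds of Lemma 4 then show that, w.h.p.,

$$|\langle h_K(S)X,\nabla L_{K'}\rangle|+|\langle h_{K'}(S)X,\nabla L_K\rangle|\le\frac C{Kn^3}\cdot K^4\cdot nK'\le C\sigma_K\sigma_{K'}\frac K{K'} .$$

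The ratios $K/K'$ over such pairs sum to $O(J)$. Apply (A.6) for each $K$ with $f=L_*-\mu_*$, and use $\sum_K\mathcal M_K/\sigma_K-\mu_*\prec n^{-c}$. We obtain

$$\|L_*-\mu_*\|_2^2\le CJ+o(1)\|L_*-\mu_*\|_2 .$$

Therefore $A_n=\mu_*/J+O_P(J^{-1/2})$.

Under the null hypothesis, $\mu_*=0$. If $\Delta=O(1/\bar K)$, then $K\Delta\to0$ and $n/K^4\to0$ for all but $o(J)$ members of $\mathcal K$. By (2), $\liminf\mu_*/J\ge2/\sqrt3>1/2$. This proves both claims. Replacing $T_K$ by $W_K$ changes $A_n$ by $O_P(n^{-1/2})$. □
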